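# THE CREDAL POOLING FLOOR FROM GIBBS' INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An information bottleneck (IB) trained on a mixture of environments can discard information that an individual environment needs. Loi et al. (2026) proved that this loss persists at every rate and that their credal information bottleneck (CIB) removes it. Their proof relies on the chain rule for general alphabets, a partition of the simplex into convex cells, and a sharp continuity bound for entropy. We prove the same theorem, under the same hypotheses, from Gibbs' inequality. The main simplification is to *round the label probabilities upward*. The rounded numbers serve as both the code and its decoder, and their distortion is bounded in one line. We also recover every claim in the extended version of the theorem. For $n$ labels and resolution $\xi$, its distortion term improves from $\xi\log_2(n-1)+h(\xi)$, where $h$ is the binary entropy, to $\log_2(1+\xi)$, with the same bound on the number of codewords.

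## 1 INTRODUCTION

The IB (Tishby et al., 2000) compresses an input $X$ into a code $Z$ that remains informative about a label $Y$. When the data come from several environments, one can apply it to their mixture, or optimize for the worst environment as the CIB does. The main theorem of Loi et al. (2026, Theorem 2, extended as Theorem 11) separates these choices. Efficient codes for the mixture cannot bring the worst-environment distortion below a fixed floor, while CIB codes drive it to zero as the distortion weight $\beta$ grows.

**Key Issues.** The theorem allows continuous inputs and codes, and the existing proof pays for this twice. The floor is obtained through conditional mutual information between two general random variables. Achievability is obtained by partitioning the simplex, bounding the diameter of each cell, locating the Bayes decoder in its cell by convexity, and applying the entropy estimate of Audenaert (2007) and Zhang (2007).

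**Our Approach.** *An upper bound on distortion does not require the Bayes decoder.* Let $T(X)$ be the table of label probabilities, with one row for each environment and $n$ columns. We transmit

$$Z=\lceil\beta\,T(X)\rceil/\beta .$$

No entry has decreased, and each row sums to at most $1+n/\beta$. Predicting with a normalized row therefore costs at most $\log_2(1+n/\beta)$ extra bits, for every input and every label.

**Technical Challenges.** Probabilities near zero are what make entropy estimates delicate. Upward rounding handles them automatically, since it never understates a probability. General code spaces are the other difficulty. There we use the fact that a finite-rate encoder has a density, which can be averaged by an ordinary conditional expectation.

**Summary of Novel Contributions**

❶ We give a self-contained proof of the theorem whose only information inequality is Gibbs' (Appendices A.1–A.3).

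❷ We derive the extended statement with the same tools and strictly improve its quantization bound (Appendix A.4).

## 2 RELATED WORK

**Sufficient Statistics and the Information Bottleneck.** Harremoës & Tishby (2007) observed, for finite alphabets, that the input of the IB may be replaced by a sufficient statistic. Armstrong (2026) proves this on standard Borel spaces by averaging the encoder over the level sets of the statistic and applying the chain rule. Loi et al. (2026, Lemma 9) argue in the same way. *We use the same averaged encoder.* We analyze it through its density, following the classical treatment of sufficiency by Kullback & Leibler (1951). The exact code $T(X)$ and its erasure variant are taken from Loi et al. (2026).

**Quantization of Posteriors.** Hirche & Winter (2026) compress the posterior using a total-variation net and an entropy continuity bound, much as Loi et al. do. Adler et al. (2022) and Bansal et al. (2026) instead reduce the loss of information to a quantization problem in Kullback–Leibler divergence. Kartowsky & Tal (2017) obtain the optimal power law for a single distribution by greedy merging, a finer result than is needed here.

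**Coding with Approximate Probabilities.** Bounding conditional entropy by the loss of a chosen decoder is the standard variational device (Barber & Agakov, 2003; Alemi et al., 2017). Normalizing an upper envelope of probabilities goes back to Shtarkov (1987). Rounded probability vectors and divergence covers are also well studied (Reznik, 2010; Tang, 2022; Compton et al., 2026). *These devices are not ours.* Our contribution is to use them to remove most of the machinery from the proof of the CIB theorem.

## 3 PRELIMINARY NOTIONS

**Environments and Encoders.** We adopt the setting of Loi et al. (2026), with logarithms in base 2. The input space $\mathcal X$ and the code space $\mathcal Z$ are standard Borel, $\mathcal Z$ is uncountable, and the labels are $\{1,\dots,n\}$. Environment $i\in[m]$ has law $P_i(dx,y)=\mu_i(dx)\,p_i(y\mid x)$. The *credal target* $T(x)$ is the $m\times n$ table with entries $p_i(y\mid x)$.

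An *encoder* is a Markov kernel $e(dz\mid x)$. The subscript $i$ refers to the joint law $P_i(dx,y)\,e(dz\mid x)$. The distortion in environment $i$ is

$$\delta_i(e)=I_i(X;Y)-I_i(Z;Y)=H_i(Y\mid Z)-H_i(Y\mid X). \tag{1}$$

The credal rate, the credal distortion and, for $\beta>0$, the CIB objective are

$$\mathcal R(e)=\max_i I_i(X;Z),\qquad \mathcal D(e)=\max_i\delta_i(e),\qquad F_\beta(e)=\max_i\big[I_i(X;Z)+\beta\,\delta_i(e)\big]. \tag{2}$$

An *$\varepsilon$-minimizer* is an encoder with $F_\beta(e)\le\inf F_\beta+\varepsilon$.

**Pooling.** Fix weights $\lambda_i>0$ summing to one. The subscript $\boldsymbol\lambda$ refers to the mixture $P_{\boldsymbol\lambda}=\sum_i\lambda_iP_i$, whose input law is $\mu_{\boldsymbol\lambda}$. The *pooled target* is $\bar T_{\boldsymbol\lambda}(x)=P_{\boldsymbol\lambda}(Y\in\cdot\mid X=x)$. We write $G=\bar T_{\boldsymbol\lambda}(X)$, so that $G(y)$ is the pooled probability of label $y$ given $X$.

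**Definition 1** (Pooled efficiency)**.** An encoder is *pooled-efficient* if its rate $I_{\boldsymbol\lambda}(X;Z)$ is finite and it is Pareto optimal for low rate and high relevance $I_{\boldsymbol\lambda}(Z;Y)$. That is, no encoder improves one of the two without worsening the other.

## 4 THE POOLING FLOOR AND ITS REMOVAL

Define

$$\mathcal D^{\rm pool}_{\boldsymbol\lambda}=\max_i I_i(X;Y\mid G),\qquad R_T=\max_iH_i(T(X)),\qquad B_\beta=mn\log(\beta+2)+2n. \tag{3}$$

Here $I_i(X;Y\mid G)=H_i(Y\mid G)-H_i(Y\mid X)$, and a non-discrete variable has entropy $\infty$.

**Theorem 2** (Loi et al., 2026, with an explicit bound)**.**

*(i) **Pooling floor.** If $e$ is pooled-efficient, then $e(\cdot\mid x)=\kappa(\cdot\mid\bar T_{\boldsymbol\lambda}(x))$ for some kernel $\kappa$ and $\mu_{\boldsymbol\lambda}$-almost every $x$, and $\mathcal D(e)\ge\mathcal D^{\rm pool}_{\boldsymbol\lambda}$. This covers all finite-rate minimizers of $I_{\boldsymbol\lambda}(X;Z)-\beta I_{\boldsymbol\lambda}(Z;Y)$, for all $\beta\ge0$. The floor is zero exactly when every $p_i(\cdot\mid X)$ is $\mu_i$-almost surely a measurable function of $G$.*

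*(ii) **Achievability.** Each $\varepsilon$-minimizer $e$ of $F_\beta$ obeys*

$$\max\{\mathcal R(e),\ \beta\,\mathcal D(e)\}\le\min\{R_T,B_\beta\}+\varepsilon . \tag{4}$$

*In particular, $\mathcal D(e)\le(R_T+\varepsilon)/\beta$. Even if $R_T=\infty$, any $\varepsilon_\beta$-minimizers $e_\beta$ with $\varepsilon_\beta/\beta\to0$ satisfy $\mathcal D(e_\beta)\to0$ as $\beta\to\infty$.*

*(iii) **Separation.** Suppose $\mathcal D^{\rm pool}_{\boldsymbol\lambda}>0$ and $\beta>(\min\{R_T,B_\beta\}+\varepsilon)/\mathcal D^{\rm pool}_{\boldsymbol\lambda}$. Then $\mathcal D(e^\star)<\mathcal D^{\rm pool}_{\boldsymbol\lambda}\le\mathcal D(e)$ whenever $e^\star$ is an $\varepsilon$-minimizer of $F_\beta$ and $e$ is pooled-efficient.*

The original statement follows because $\min\{R_T,B_\beta\}\le R_T$. Appendix A contains the proof, followed by the remaining claims of the extended version (Theorem 5).

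## 5 COMPARISON OF THE PROOFS

The proof of Loi et al. (2026) is the only earlier proof of the whole theorem that we know. Table 1 compares it with ours.

Table 1: Tools used at each step.

| Step | Loi et al. (2026) | This paper |
|---|---|---|
| Efficient encoders factor through $G$ | Conditional law of the code, general chain rule, vanishing conditional information | Conditional expectation of a density, Gibbs |
| Floor and its positivity | Data processing, divergence identity | Gibbs |
| Exact and quantized codes | Two lemmas, cell diameters, cell convexity, Audenaert–Zhang bound | One application of Gibbs for both |
| Vanishing distortion | A limit in $\beta$, then a limit in resolution | The explicit bound (4) |
| Distortion at resolution $\xi$ | $\xi\log(n-1)+h(\xi)$ | $\log(1+\xi)$ |

The largest saving is in achievability, where the geometry and the imported estimate disappear. The factorization step is about as long as in Loi et al. (2026) and Armstrong (2026), but it starts from the definition of mutual information and needs no information calculus on general spaces.

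## 6 CONCLUSIONS

Both halves of the theorem come from Gibbs' inequality. Its equality case forces efficient encoders to factor through the pooled target. Applied to an upward-rounded table, it shows that finitely many codewords serve all environments at once.

**Limitations and Future Directions.** Like the original, the proof assumes finitely many labels and environments. The bound $B_\beta$ was chosen for simplicity, and we do not determine the optimal growth of $\inf F_\beta$.

## A PROOFS

### A.1 Conventions and Gibbs' inequality

Let $M$ be the product of the laws of $X$ and $Z$. By definition, $I(X;Z)=\int f\log f\,dM$ if $(X,Z)$ has a density $f$ with respect to $M$, and $I(X;Z)=\infty$ otherwise. We set $0\log0=0$. A countable set of codewords is identified with a subset of $\mathcal Z$, and inputs in a $\mu_{\boldsymbol\lambda}$-null set may be encoded arbitrarily.

**Lemma 3** (Gibbs' inequality)**.** *Let $f,g$ be probability densities with respect to any measure $M$, with $f\log f$ integrable. Then*

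$$\int f\log g\,dM\le\int f\log f\,dM, \tag{5}$$

*with equality exactly when $f=g$ almost everywhere.*

*Proof.* Integrate $f\ln g\le f\ln f+g-f$, which is strict wherever $f\ne g$. □

For a random variable $W$, let $M$ be the law of $W$ times counting measure on the labels. Then (5) says that every decoder $q(y\mid w)$ satisfies

$$H(Y\mid W)\le\mathbb E[-\log q(Y\mid W)], \tag{6}$$

with equality exactly when $q(\cdot\mid W)=P(Y\in\cdot\mid W)$ almost surely. A decoder that ignores part of $W$ shows that conditioning reduces entropy, so $\delta_i\ge0$. A constant $g$ in (5) shows that rates are nonnegative and that a variable with $N$ values has entropy at most $\log N$.

### A.2 Codes that round upward

**Lemma 4.** *Let $U$ be an $m\times n$ table that is a measurable function of $X$ and is discrete under every $\mu_i$. Suppose that $U\ge T(X)$ entrywise and that each row of $U$ sums to at most $s$. Then the code $Z=U$ has $I_i(X;Z)=H_i(U)$ and $\delta_i\le\log s$ for all $i$.*

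*Proof.* The density of $(X,Z)$ with respect to the product of its marginals is $\mathbf 1\{z=U(x)\}/P_i(U=z)$, which gives the rate. The normalized $i$-th row is a decoder with $q(y\mid U)\ge p_i(y\mid X)/s$. By (6),

$$H_i(Y\mid U)\le\mathbb E_i[-\log q(Y\mid U)]\le H_i(Y\mid X)+\log s.\qquad\square$$

### A.3 Proof of Theorem 2

*Part (i), factorization.* Let $e$ be pooled-efficient, let $\nu$ be the pooled law of its code, and put $M=\mu_{\boldsymbol\lambda}\otimes\nu$. The rate is finite, so $(X,Z)$ has a density $f$ with respect to $M$. Let $\bar f(G,Z)=\mathbb E_M[f\mid G,Z]$, so that

$$\int\bar f\,\varphi\,dM=\int f\,\varphi\,dM\qquad\text{for every measurable }\varphi=\varphi(G,Z)\ge0. \tag{7}$$

We make three choices of $\varphi$.

1. Taking $\varphi=\mathbf 1_A(G)$ gives $\int\bar f(G,z)\,\nu(dz)=1$ almost surely. Set $\bar f(t,\cdot)=1$ at the exceptional values $t$ of $G$. Then $\kappa(dz\mid t)=\bar f(t,z)\,\nu(dz)$ is a kernel, and $\bar e(\cdot\mid x)=\kappa(\cdot\mid\bar T_{\boldsymbol\lambda}(x))$ is an encoder.

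2. Taking $\varphi=G(y)\mathbf 1_B(Z)$ shows that $P_{\boldsymbol\lambda}(Y=y,\,Z\in B)$ is the same for $\bar e$ and $e$. They therefore have the same relevance and the same code law $\nu$.

3. Taking the positive and negative parts of $\log\bar f$ gives the equality below, and (5) gives the inequality:
$$\int\bar f\log\bar f\,dM=\int f\log\bar f\,dM\le\int f\log f\,dM. \tag{8}$$
The negative part contributes a finite amount because $t\log t\ge-1$.

The two ends of (8) are the rates of $\bar e$ and $e$. Efficiency forces equality, so $f=\bar f$ almost everywhere. Thus $e$ and $\bar e$ induce the same law of $(X,Z)$. Since the $\sigma$-field of $\mathcal Z$ is countably generated, $e(\cdot\mid x)=\bar e(\cdot\mid x)$ for $\mu_{\boldsymbol\lambda}$-almost every $x$.

*Part (i), floor.* Since $\mu_i\le\mu_{\boldsymbol\lambda}/\lambda_i$, the factorization also holds $\mu_i$-almost everywhere. So $Z$ and $Y$ are conditionally independent given $G$ in environment $i$, and

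$$H_i(Y\mid Z)\ \ge\ H_i(Y\mid G,Z)\ =\ H_i(Y\mid G). \tag{9}$$

Subtracting $H_i(Y\mid X)$ gives $\delta_i(e)\ge I_i(X;Y\mid G)$, and hence $\mathcal D(e)\ge\mathcal D^{\rm pool}_{\boldsymbol\lambda}$.

Finite-rate minimizers of the pooled objective are efficient. For $\beta>0$, a Pareto improvement would lower the objective. For $\beta=0$, a minimizer has rate zero, and every code of rate zero is independent of $(X,Y)$ and so has relevance zero.

*Part (i), positivity.* Apply (6) with $W=X$ and the decoder

$$\pi_i(\cdot\mid G):=P_i(Y\in\cdot\mid G)=\mathbb E_i[p_i(\cdot\mid X)\mid G].$$

This gives $I_i(X;Y\mid G)\ge0$, with equality exactly when $p_i(\cdot\mid X)=\pi_i(\cdot\mid G)$ almost surely under $\mu_i$. That is the case exactly when $p_i(\cdot\mid X)$ is $\mu_i$-almost surely a measurable function of $G$.

*Part (ii).* Apply Lemma 4 twice. If $R_T<\infty$, the table $U=T(X)$ has $s=1$, so $\inf F_\beta\le R_T$. In all cases, the table $U=\lceil\beta T(X)\rceil/\beta$ has $s=1+n/\beta$ and at most $(\beta+2)^{mn}$ values, so

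$$\inf F_\beta\le mn\log(\beta+2)+\beta\log(1+n/\beta)\le B_\beta .$$

Since $\max\{\mathcal R(e),\beta\mathcal D(e)\}\le F_\beta(e)$, we obtain (4). The limit follows from $B_\beta/\beta\to0$.

*Part (iii).* By (4) and the choice of $\beta$, we have $\mathcal D(e^\star)<\mathcal D^{\rm pool}_{\boldsymbol\lambda}$. Part (i) gives the other inequality. □

### A.4 The extended statement

Theorem 11 of Loi et al. (2026) adds several claims to their main theorem. They are all contained in Theorem 2 above together with the following result. Write

$$\mathcal R_{\mathcal P}(D)=\inf\{\mathcal R(e):\mathcal D(e)\le D\},\qquad D_{\max}=\max_iI_i(X;Y).$$

For $0<\xi\le1-1/n$, write

$$N(\xi)=\lceil(n-1)/\xi\rceil^{m(n-1)},\qquad\omega(\xi)=\xi\log(n-1)+h(\xi),$$

where $h$ is the binary entropy.

**Theorem 5** (Remaining claims of the full statement)**.**

*(a) Attainment of the floor. For each pooled-efficient $e$ and each $i$,*

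$$\delta_i(e)\ge I_i(X;Y\mid G)=\mathbb E_i\,D_{\rm KL}\big(p_i(\cdot\mid X)\,\|\,\pi_i(\cdot\mid G)\big).$$

*If $G$ is discrete and $H_{\boldsymbol\lambda}(G)<\infty$, then $Z=G$ is pooled-efficient and gives equality for all $i$.*

*(b) Finite codebooks. For $0<\xi\le1-1/n$, some code with at most $N(\xi)$ values has $\mathcal D\le\log(1+\xi)<\omega(\xi)$. Hence $\mathcal R_{\mathcal P}(D)<\infty$ for all $D>0$, and each $\varepsilon$-minimizer of $F_\beta$ obeys*

$$\mathcal D(e)\le\log(1+\xi)+\frac{\log N(\xi)+\varepsilon}{\beta}. \tag{10}$$

*(c) Linear bound. If $R_T<\infty$, then $\mathcal R_{\mathcal P}(0)\le R_T$. If also $D_{\max}>0$, then $\mathcal R_{\mathcal P}(D)\le R_T(1-D/D_{\max})$ for $0\le D\le D_{\max}$.*

*Proof. Part (a).* The inequality was proved after (9). Both sides of the identity equal $\mathbb E_i\log[p_i(Y\mid X)/\pi_i(Y\mid G)]$. By (1), the code $Z=G$ gives equality, and its pooled rate is $H_{\boldsymbol\lambda}(G)$.

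To see that it is efficient, take any code $Z'$ and put $\gamma(Z')=P_{\boldsymbol\lambda}(Y\in\cdot\mid Z')$. Under $P_{\boldsymbol\lambda}$, the conditional law of $Y$ is $G$, whether we condition on $(X,Z')$ or on $G$. So (6) with $W=(X,Z')$ and decoder $\gamma$ gives $H_{\boldsymbol\lambda}(Y\mid G)\le H_{\boldsymbol\lambda}(Y\mid Z')$. Thus $Z'$ is never more relevant than $G$, and equal relevance forces $\gamma(Z')=G$ almost surely.

In that case, suppose $Z'$ has finite rate, and let $f$ be the density of $(X,Z')$ with respect to the product $M$ of its marginals. The function

$$g(x,z)=\frac{\mathbf 1\{\gamma(z)=\bar T_{\boldsymbol\lambda}(x)\}}{P_{\boldsymbol\lambda}\big(G=\bar T_{\boldsymbol\lambda}(x)\big)}$$

is also a probability density for $M$, because $\gamma(Z')$ has the law of $G$. By (5),

$$I_{\boldsymbol\lambda}(X;Z')\ge\int f\log g\,dM=H_{\boldsymbol\lambda}(G).$$

*Part (b).* Let $\eta=\xi/(n-1)$. For $y<n$, let $U_{iy}$ be the least positive multiple of $\eta$ that is at least $p_i(y\mid X)$. It takes at most $\lceil1/\eta\rceil$ values and exceeds $p_i(y\mid X)$ by at most $\eta$. Complete each row by

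$$U_{in}=1+\xi-\sum_{y<n}U_{iy}\ \ge\ p_i(n\mid X).$$

The table $U$ has at most $N(\xi)$ values, and its rows sum to $1+\xi$. Lemma 4 gives $\mathcal R\le\log N(\xi)$ and $\mathcal D\le\log(1+\xi)$. Taking $\xi$ small shows that $\mathcal R_{\mathcal P}(D)<\infty$ for $D>0$, and $\beta\mathcal D(e)\le\inf F_\beta+\varepsilon$ gives (10).

For the comparison, $\omega(\xi)$ is the entropy of the $n$-vector $(1-\xi,\eta,\dots,\eta)$. Its entries are at most $1-\xi$ because $\xi\le1-1/n$. Therefore $\omega(\xi)\ge-\log(1-\xi)>\log(1+\xi)$.

*Part (c).* The first claim is Lemma 4 with $U=T(X)$. For the second, use an independent coin to send $T(X)$ with probability $a=1-D/D_{\max}$, and an erasure symbol otherwise. Then

$$H_i(Y\mid Z)=aH_i(Y\mid X)+(1-a)H_i(Y),$$

so $\delta_i=(1-a)I_i(X;Y)\le D$. The density of $(X,Z)$ equals $1$ at the erasure symbol and $\mathbf 1\{z=T(x)\}/P_i(T(X)=z)$ elsewhere. Hence $I_i(X;Z)=aH_i(T(X))\le aR_T$. □
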